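# The sample complexity of approximately replicable learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is $(\rho,\gamma)$-approximately replicable if two runs with a shared seed and independent samples return, with probability $1-\rho$, classifiers that disagree on at most a $\gamma$ fraction of the population. We determine the cost of this requirement in agnostic learning, up to logarithmic factors, whenever $\rho\le\gamma$. In the worst case over classes of VC dimension $d$, excess error $\alpha$ requires and can be achieved with
$$\widetilde\Theta\Big(\frac{d}{\alpha^2\gamma^2}+\frac{k^2}{\alpha^2\rho^2}+\frac{k}{\gamma\rho^2}\Big),\qquad k\asymp\min\{d,1/\gamma\},$$
samples. This answers a question of Hopkins, Impagliazzo and Ye. In particular, the rate $\rho^{-2}\alpha^{-2}$ is not attainable when $\gamma=\rho$, even for $d=1$. As $\gamma=\rho\to0$, every nontrivial VC class has rate $\rho^{-2}$ or $\rho^{-3}$, according to whether its Littlestone dimension is finite or infinite.

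## 1 Introduction

A learning algorithm is *replicable* if rerunning it on fresh data, with the same random seed, usually gives the same output (Impagliazzo et al., 2022). Exact agreement is a strong demand: even thresholds on the line cannot be learned in this way (Alon et al., 2019; Bun et al., 2023). For a user of a classifier, however, it may be enough that the two outputs agree on most of the population. This relaxation was raised by Chase et al. (2023) and developed by Hopkins et al. (2025), who showed that it can be achieved for every class of finite VC dimension. They left its sample complexity open.

In this paper, we give upper and lower bounds that match whenever the failure probability is at most the allowed disagreement. The answer contains a term that is caused by points of mass just above the allowed disagreement. Two runs must label all such points identically, although neither run knows exactly which points these are.

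### 1.1 Problem setting

Let $\mathcal X$ be countable, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. For a distribution $D$ on $\mathcal X\times\{0,1\}$, write $D(x)$ for the marginal mass of $x$, and define
$$\operatorname{err}(f)=\Pr_D\{f(x)\ne y\},\qquad \operatorname{opt}=\inf_{h\in\mathcal H}\operatorname{err}(h),\qquad \operatorname{dist}(f,f')=\Pr_D\{f(x)\ne f'(x)\}.$$
A learner $\mathcal A$ maps a sample $S\sim D^n$ and an independent seed $\xi$ to a classifier, which need not lie in $\mathcal H$. It is an *$(\alpha,\beta)$-learner* if, for every $D$, its error is at most $\operatorname{opt}+\alpha$ with probability at least $1-\beta$.

**Definition 1** (Approximate replicability; Hopkins et al., 2025). A learner is $(\rho,\gamma)$-approximately replicable if, for every $D$ and independent $S,S'\sim D^n$,
$$\Pr\big\{\operatorname{dist}\big(\mathcal A(S;\xi),\mathcal A(S';\xi)\big)>\gamma\big\}\le\rho .$$
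When $\gamma=\rho$, it is called $\rho$-approximately replicable.

Let $n_{\mathcal H}(\alpha,\beta,\rho,\gamma)$ be the smallest sample size of a $(\rho,\gamma)$-approximately replicable $(\alpha,\beta)$-learner. Throughout, $\alpha,\beta,\rho,\gamma\in(0,1/2]$, the letters $c,C$ denote positive universal constants, and
$$k=\min\{d,\lfloor 1/(2\gamma)\rfloor\}.$$

For $\gamma=\rho$, the bounds of Hopkins et al. (2025) are
$$\widetilde\Omega\Big(\frac d{\alpha^2\rho^2}\Big)\qquad\text{and}\qquad \widetilde O\Big(\frac d{\alpha^2\rho^2}+\frac1{\rho^5}+\frac1{\alpha^4\rho^2}+\frac1{\alpha^2\rho^4}\Big).$$
They ask for the exact sample complexity, and specifically whether $\widetilde O(\rho^{-2}\alpha^{-2})$ samples suffice when $d=O(1)$.

### 1.2 Overview of main results

**Theorem 2.** There is a universal $c_0>0$ such that the following holds. Let $\alpha,\beta,\rho\le c_0$ and $\rho\le\gamma$, and define
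$$\Phi=\frac{d}{\alpha^2\gamma^2}+\frac{k^2}{\alpha^2\rho^2}+\frac{k}{\gamma\rho^2}.$$
Then
$$c\,\Phi\ \le\ \sup_{\mathcal H:\ \mathrm{VC}(\mathcal H)=d} n_{\mathcal H}(\alpha,\beta,\rho,\gamma)\ \le\ C\,\Phi\,\log^6\frac{d}{\alpha\beta\rho\gamma}.$$

For $\rho$-approximate replicability, this gives three regimes.

| VC dimension | Sample complexity, up to logarithms |
|---|---|
| $d\le1/\rho$ | $d/\rho^3+d^2/(\alpha^2\rho^2)$ |
| $1/\rho\le d\le1/\rho^2$ | $1/(\alpha^2\rho^4)$ |
| $d\ge1/\rho^2$ | $d/(\alpha^2\rho^2)$ |

For constant $d$ the rate is $\rho^{-3}+\rho^{-2}\alpha^{-2}$, so the specific question above has a negative answer. We can also say exactly which classes incur the cubic term.

**Corollary 3.** Fix a class $\mathcal H$ with $1\le d<\infty$, and fix $\alpha,\beta\le c_0$. As $\rho\to0$,
$$n_{\mathcal H}(\alpha,\beta,\rho,\rho)=\begin{cases}\widetilde\Theta(\rho^{-2})&\text{if $\mathcal H$ has finite Littlestone dimension,}\\ \widetilde\Theta(\rho^{-3})&\text{otherwise.}\end{cases}$$

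## 2 Framework: atoms and stability

### 2.1 Interpreting the definition

Definition 1 combines two requirements. On points of tiny mass, it suffices for each label to be stable on average, because independent errors concentrate. On points of mass greater than $\gamma$, a single disagreement is a failure.

An informal example shows the cost of the second requirement. Suppose that the marginal has about $1/\gamma$ atoms on a line, each of mass a little above $\gamma$, and that we want a replicable cut near the middle. An empirical quantile at a shared random level moves to another atom with probability about $1/(\gamma\sqrt n)$. It is better to choose an atom by a shared lottery, weighted by the estimated masses. These have relative error about $1/\sqrt{\gamma n}$, which leads to $n\asymp1/(\gamma\rho^2)$. Section 4 shows that no learner, proper or improper, improves on this order.

### 2.2 From leave-one-out stability to replicability

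For the heavy points, we will compute a probability vector over candidate hypotheses and then select from it. Let $\mathcal G$ be countable. Suppose that each data set $Z$ determines a probability vector $P_Z$ on $\mathcal G$. Write $Z^{\setminus i}$ for $Z$ with its $i$th point removed, and $\|\cdot\|$ for the Euclidean norm.

**Definition 4** (Root stability). The map $Z\mapsto P_Z$ has root stability $V$ at a given sample size if every data set $Z$ of that size satisfies
$$\sum_i\big\|\sqrt{P_Z}-\sqrt{P_{Z^{\setminus i}}}\big\|^2\le V .$$

Let the seed contain independent standard exponential variables $(E_g)_{g\in\mathcal G}$, and define $\operatorname{sel}(P)=\operatorname{argmin}_g E_g/P(g)$. This is the usual correlated sampling rule (see Kleinberg and Tardos, 2002). The variable $\operatorname{sel}(P)$ has law $P$, and $\Pr\{\operatorname{sel}(P)\ne\operatorname{sel}(P')\}\le2\,\mathrm{TV}(P,P')$.

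**Proposition 5.** Suppose that $Z\mapsto P_Z$ has root stability $V$. If $Z$ has independent entries and $Z'$ is an independent copy, then
$$\Pr\{\operatorname{sel}(P_Z)\neq\operatorname{sel}(P_{Z'})\}\le2\sqrt{2V}.$$

*Proof.* The Efron–Stein inequality, applied to each coordinate of $\sqrt{P_Z}$, gives $\mathbb E\|\sqrt{P_Z}-\sqrt{P_{Z'}}\|^2\le2V$. Now use $\mathrm{TV}(P,P')\le\|\sqrt P-\sqrt{P'}\|$ and Jensen's inequality. ∎

## 3 Methodology: a sample-optimal learner

Our learner has two stages, which use independent data and independent parts of the seed.

1. In Section 3.1, we select a hypothesis $g$ that is exactly replicable. Its only purpose is to fix the labels of the heavy points.
2. In Section 3.2, we bag empirical risk minimizers that respect those labels, and round their average.

We state the guarantee before describing the stages. It holds without the assumption $\rho\le\gamma$.

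**Theorem 6.** Every class of VC dimension $d$ satisfies
$$n_{\mathcal H}(\alpha,\beta,\rho,\gamma)\le C\Big(\Phi+\frac1{\gamma^3}\Big)\log^6\frac d{\alpha\beta\rho\gamma}.$$

For a sufficiently large universal constant $C_0$, set
$$\ell=\Big\lceil C_0\log\frac d{\alpha\beta\rho\gamma}\Big\rceil,\qquad \tau=\frac\gamma{600\ell},\qquad K=\min\{d,1/\tau\},$$
$$n=\Big\lceil\ell^6\Big(\frac k{\gamma\rho^2}+\frac{k^2}{\alpha^2\rho^2}+\frac d{\alpha^2}\Big)\Big\rceil,\qquad m=\Big\lceil\ell^3\Big(\frac1\gamma+\frac d{\alpha^2}\Big)\Big\rceil,\qquad J=\Big\lceil\frac{\ell^2}{\gamma^2}\Big\rceil .$$
Then $1\le K\le2400\,\ell k$. Taking $C_0$ large makes $\ell$ larger than any given constant, and ensures that
$$\max\{n,\ m,\ J,\ 1/\tau,\ 1/\beta,\ 1/\rho\}\le e^{\ell/10}.\tag{1}$$

### 3.1 Fixing the labels of heavy points

Fix a well-ordering of $\mathcal H$. For a finite set $W\subseteq\mathcal X$ and a labeling $\sigma\in\mathcal H|_W$, let $g_\sigma$ be the first hypothesis that restricts to $\sigma$. These hypotheses form a countable set $\mathcal G$. Define a soft threshold on counts by
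$$\varphi(t)=\begin{cases}0,&t\le\tau n,\\ \Big(1+\exp\big(-\ell\,\frac{t-2\tau n}{\tau n}\big)\Big)^{-1},&\tau n<t<3\tau n,\\ 1,&t\ge3\tau n.\end{cases}$$

The data set $Z$ consists of two samples $S_1,S_2$ of size $n$. Let $P_Z$ be the law of the outcome of the following experiment.

1. Put each $x$ in a set $W$ independently with probability $\varphi(N_x)$, where $N_x$ is its count in $S_1$.
2. For $\sigma\in\mathcal H|_W$, let $\operatorname{cost}(\sigma)$ be the smallest number of mistakes on $S_2$ made by a hypothesis that restricts to $\sigma$.
3. Draw $\sigma$ with probability proportional to $e^{-\eta\operatorname{cost}(\sigma)}$, where $\eta=16K\ell/(\alpha n)$, and return $g_\sigma$.

The first stage outputs $g=\operatorname{sel}(P_Z)$. When a data point is deleted, $\varphi$ and $\eta$ are held fixed.

The outcome does not include $W$, and this is essential. The set $W$ can have about $1/\gamma$ uncertain members, while $g_\sigma$ carries only $\widetilde O(k)$ bits about them.

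Call $g$ *adequate* if some $h\in\mathcal H$ with $\operatorname{err}(h)\le\operatorname{opt}+\alpha/4$ agrees with $g$ on $\{x:D(x)\ge6\tau\}$.

**Proposition 7.** The map $Z\mapsto P_Z$ has root stability $\rho^2/32$. Moreover, $g$ is adequate with probability at least $1-e^{-\ell/2}$.

### 3.2 Bagging and rounding

Given $g$, repeat the following for $j=1,\dots,J$ with a fresh sample of size $m$. Write $M(x,y)$ for the counts in that sample, and let $M(x)=M(x,0)+M(x,1)$.

1. Let $h_j$ be the first empirical risk minimizer among the hypotheses that agree with $g$ on $\{x:M(x)\ge12\tau m\}$.
2. Let $f_j(x)$ be the majority label observed at $x$ if
$$M(x)<48\tau m\qquad\text{and}\qquad|M(x,1)-M(x,0)|>\sqrt{2\ell M(x)}.\tag{2}$$
At every other point, let $f_j(x)=h_j(x)$.

The seed contains independent uniform variables $U_x\in(0,1)$. The output is
$$\hat f(x)=\mathbf 1\{U_x<\bar f(x)\},\qquad\text{where }\bar f=\frac1J\sum_{j=1}^Jf_j .$$
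Step 2 removes the rounding noise at those points where it could affect the accuracy.

**Proposition 8.** Fix $g\in\mathcal H$. Each of the following holds with probability at least $1-e^{-\ell/2}$.

1. Two runs of this stage with the same $g$ and $(U_x)$, and with independent samples, have outputs at distance at most $\gamma$.
2. If $g$ is adequate, then $\operatorname{err}(\hat f)\le\operatorname{opt}+\alpha$.

Both propositions are proved in Appendix A.

**Proof of Theorem 6.** By Propositions 5 and 7, two runs select different hypotheses $g$ with probability at most $\rho/2$. By Proposition 8 and (1), approximate replicability therefore fails with probability at most $\rho/2+e^{-\ell/2}\le\rho$. Accuracy fails with probability at most $2e^{-\ell/2}\le\beta$. The learner uses $2n+Jm$ samples. ∎

## 4 Lower bounds

In this section $\alpha,\beta,\rho\le c_0$, where $c_0\le10^{-4}$ is a sufficiently small constant.

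The first two terms of $\Phi$ already arise on a shattered set. Up to logarithms, these two bounds correspond to results of Hopkins et al. (2024, 2025). We include a short proof that loses no logarithms.

**Proposition 9.** Every class of VC dimension $d$ satisfies
$$n_{\mathcal H}(\alpha,\beta,\rho,\gamma)\ge c\,\max\Big\{\frac d{\alpha^2(\rho+\gamma)^2},\ \frac{k^2}{\alpha^2\rho^2}\Big\}.$$

The third term is new. Let $\mathcal T_d$ be the class on $[d]\times\{0,1,2,\dots\}$ consisting of the functions $(b,x)\mapsto\mathbf 1\{x>t_b\}$, for integers $t_1,\dots,t_d\ge0$. It has VC dimension $d$.

**Theorem 10.** We have
$$n_{\mathcal T_d}(\alpha,\beta,\rho,\gamma)\ge \frac{c\,k}{\gamma\rho^2}.$$
Moreover, every class of infinite Littlestone dimension satisfies $n_{\mathcal H}(\alpha,\beta,\rho,\gamma)\ge c/(\gamma\rho^2)$.

The proofs are in Appendix B. For Theorem 10, we place about $1/\gamma$ atoms at random in a large ordered pool. If the learner uses too few samples, its label at one atom usually survives the continuous replacement of all the other atoms in its block. This forces it to give nearly every point of the pool a definite label. We then slide the pool along the line, so that many of these labels must change. A compactness argument shows that the learner cannot confine its indecision to a few positions of the pool.

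**A remark on thresholds.** Hopkins et al. (2025) state a bound of $\widetilde O(\gamma^{-2}+\rho^{-2}\alpha^{-2})$ for thresholds on $\mathbb R$. Theorem 10 with $d=1$ shows that this bound cannot hold for all distributions. Our hard distributions are purely atomic, and the theorem does not contradict their bound for atomless marginals. Section 2.1 illustrates why atoms make a difference.

**Proof of Theorem 2.** When $\rho\le\gamma$, we have $\gamma^{-3}\le k/(\gamma\rho^2)$ and $\rho+\gamma\le2\gamma$. Theorem 6 gives the upper bound. Proposition 9 and Theorem 10, applied to $\mathcal T_d$, give the lower bound. ∎

**Proof of Corollary 3.** Theorem 6, Proposition 9 and Theorem 10 give everything except the upper bound for finite Littlestone dimension. That bound follows from two known results.

First, such a class has a learner with the following property (Blondal et al., 2025; Hopkins and Moran, 2025). For every $D$, some fixed classifier of excess error at most $\alpha/2$ is returned with probability at least $v$. Both $v>0$ and the sample size depend only on $\mathcal H$ and $\alpha$.

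Second, Impagliazzo et al. (2022) give exactly replicable procedures for two tasks, each with failure probability $\rho$ and $\widetilde O(\rho^{-2})$ draws when the other parameters are fixed. One returns a list of size $O(1/v)$ containing all outcomes of probability at least $v$. The other estimates a bounded mean to fixed accuracy.

Apply the list procedure to the output distribution of the learner. Then estimate the error of each listed classifier to within $\alpha/4$, and return the best. ∎

## 5 Discussion

**Related work.** The closest work is that of Hopkins et al. (2025). Averaging independent classifiers and rounding with shared thresholds, as in Section 3.2, is their construction, and they also treat heavy points separately. They label heavy points one at a time, whereas we label them jointly through one member of $\mathcal H$.

Zhang (2026) determines the sample complexity of *pointwise* replicability, which concerns the label of a single fixed point. Pointwise replicability with parameter $\rho\gamma$ implies Definition 1 by Markov's inequality. That route requires $\widetilde\Omega(d/(\alpha\rho\gamma)^2)$ samples, by the pointwise lower bound of Hopkins et al. (2025).

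Several ingredients of our learner are known. Correlated sampling is a standard route to replicability (Bun et al., 2023). The labeling $\sigma$ is drawn by the exponential mechanism (McSherry and Talwar, 2007), and a related way of scoring labelings appears in Li et al. (2025). Soloff et al. (2024a) prove leave-one-out bounds in Hilbert space that hold for every data set, and Soloff et al. (2024b) combine such a bound with a selection rule. Our first stage has this form, but it needs a bound for the square root of the probability vector. We obtain one by an entropy argument like that of Impagliazzo et al. (2014).

In the lower bound, the link between replicability and surface area is due to Hopkins et al. (2024). The random paths resemble the Maurey–Pisier argument (Pisier, 1986). The passage from local to global labels is in the spirit of direct product testing (Dinur and Steurer, 2014). Lemma 12 plays the role that Ramsey's theorem plays in Alon et al. (2019), and uses iterated weak limits as in Kalton (2007).

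**Overview, limitations and open questions.** We have determined the worst-case sample complexity of $\rho$-approximately replicable agnostic learning, and of $(\rho,\gamma)$-approximately replicable learning for all $\rho\le\gamma$, up to logarithms. When $\gamma\ll\rho$, our bounds remain valid but need not match. In that regime we do not know whether the term $\gamma^{-3}$ in Theorem 6 can be removed. Our learner is improper, and we make no claim about its running time.

## Appendix A. Proofs for the learner

We use the standard inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid (Boucheron et al., 2013). We also use uniform convergence: on $m$ samples, with probability at least $1-e^{-\ell}$, all empirical errors over $\mathcal H$ are within $C\sqrt{(d+\ell)/m}$ of their means. The following lemma is proved in Appendix C.

**Lemma 11.** Let $a\in(0,1]$, and draw $m$ samples. With probability at least $1-(6/a)e^{-am/6}$, every $x$ with $D(x)\ge2a$ appears at least $am$ times, and every $x$ with $D(x)<a/2$ appears fewer than $am$ times.

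### A.1 Proof of Proposition 7

Fix $Z$. Write $P=P_Z$, let $G$ be the outcome of the experiment, and let $B_x=\mathbf 1\{x\in W\}$.

**Step 1: the outcome has low entropy.** Every possible $W$ consists of points of $S_1$, and $|W|\le1/\tau$. Hence there are at most $(2n+1)^{1/\tau}$ pairs $(W,\sigma)$.

Also, $g_\sigma$ is the first hypothesis among those that agree with it on all of $S_1$, since each of them restricts to $\sigma$. So $g_\sigma$ is determined by its restriction to $S_1$. By the Sauer–Shelah lemma, it takes at most $(n+1)^d$ values.

By (1), $G$ therefore takes at most $e^{K\ell}$ values, and in particular $|\mathcal H|_W|\le e^{K\ell}$. Since the $B_x$ are independent, their mutual informations with $G$ satisfy
$$\sum_xI(B_x;G)\le I\big((B_x)_x;G\big)\le H(G)\le K\ell .\tag{3}$$

**Step 2: deleting a point of $S_2$.** Each weight $e^{-\eta\operatorname{cost}(\sigma)}$ changes by a factor in $[1,e^\eta]$. The new law $P'$ therefore satisfies $e^{-\eta}P\le P'\le e^\e ta P$, that is, $|\log(P'/P)|\le\eta$ on the support of $P$. Since $\eta\le1$,
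$$\|\sqrt P-\sqrt{P'}\|^2\le(e^{\eta/2}-1)^2\le\eta^2 .$$
These deletions contribute at most $n\eta^2$ in total.

**Step 3: deleting a copy of $x$ from $S_1$.** Only the law of $B_x$ changes. Put $\lambda=\ell/(\tau n)\le1$.

Suppose first that $N_x$ and $N_x-1$ both lie in $(\tau n,3\tau n)$. The likelihood ratio $r(\cdot)$ of the new law of $B_x$ to the old one takes values in $[e^{-\lambda},e^\lambda]$, so $|r(1)-r(0)|\le3\lambda$. Since $\mathbb E\,r(B_x)=1$,
$$\frac{P'(g)}{P(g)}=\mathbb E[r(B_x)\mid G=g]=1+\big(r(1)-r(0)\big)\big(\Pr\{B_x=1\mid G=g\}-\Pr\{B_x=1\}\big).$$
Pinsker's inequality now gives
$$\|\sqrt P-\sqrt{P'}\|^2\le\sum_gP(g)\Big(\frac{P'(g)}{P(g)}-1\Big)^2\le\frac92\,\lambda^2I(B_x;G).$$
Each such $x$ has fewer than $3\tau n$ copies. By (3), these deletions contribute at most $14K\ell^3/(\tau n)$.

In every other case, $|\varphi(N_x)-\varphi(N_x-1)|\le e^{1-\ell}$. Then $\|\sqrt P-\sqrt{P'}\|^2\le2\,\mathrm{TV}(P,P')\le6e^{-\ell}$.

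Summing over all deletions, the root stability is at most
$$\frac{256K^2\ell^2}{\alpha^2n}+\frac{14K\ell^3}{\tau n}+6ne^{-\ell}\le\frac{C\rho^2}\ell\le\frac{\rho^2}{32}.$$

**Step 4: adequacy.** Given $Z$, the selected $g$ has the law of $G$, so we may analyze the experiment. We use three events.

- The chosen cost exceeds the minimum by at most $\alpha n/8$. This fails with probability at most $e^{K\ell-\eta\alpha n/8}\le e^{-\ell}$.
- All empirical errors on $S_2$ are within $\alpha/16$ of their means.
- Every $x$ with $D(x)\ge6\tau$ has $N_x\ge3\tau n$, and hence lies in $W$.

By uniform convergence, Lemma 11 and (1), all three hold with probability at least $1-e^{-\ell/2}$. A hypothesis attaining $\operatorname{cost}(\sigma)$ then has error at most $\operatorname{opt}+\alpha/4$, and it agrees with $g_\sigma$ on $W$. ∎

### A.2 Proof of Proposition 8

Let $\Delta(x)=D(x,1)-D(x,0)$. A *Bayes label* at $x$ is a more probable label, with both labels qualifying if $\Delta(x)=0$. Call $x$ *evident* if $m\Delta(x)^2>100\,\ell D(x)$.

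**Step 1: a good event.** We claim that, with probability at least $1-CJme^{-\ell}$, each of the $J$ samples has the following properties.

- (a) All empirical errors over $\mathcal H$ are within $\alpha/8$ of their means.
- (b) The conclusion of Lemma 11 holds for $a=12\tau$ and for $a=48\tau$.
- (c) Wherever the second inequality in (2) holds, the majority label is a Bayes label.
- (d) That inequality holds at every evident point.

Properties (a) and (b) follow from the choice of $m$. For (c), condition on the unlabeled sample. By Hoeffding's inequality, each of the at most $m$ observed points violates (c) with probability at most $e^{-\ell}$.

For (d), an evident point has $mD(x)>100\ell$, since $|\Delta(x)|\le D(x)$. There are thus at most $m$ evident points. At each of them, the Chernoff and Bernstein inequalities give
$$M(x)\le2mD(x)\qquad\text{and}\qquad|M(x,1)-M(x,0)|\ge m|\Delta(x)|/2,$$
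except with probability $3e^{-\ell}$. The last quantity exceeds $5\sqrt{\ell mD(x)}>\sqrt{2\ell M(x)}$. This proves the claim.

**Step 2: replicability.** Let $\bar f,\bar f'$ be the averages from the two runs. They are built from $2J$ i.i.d. functions with values in $\{0,1\}$, so
$$\mathbb E\|\bar f-\bar f'\|_{L^1(D)}\le J^{-1/2}\le\gamma/4 .$$
By McDiarmid's inequality, $\|\bar f-\bar f'\|_{L^1(D)}\le\gamma/2$ except with probability $e^{-J\gamma^2/16}\le e^{-\ell}$. By (b), both averages equal $g$ wherever $D(x)\ge96\tau$.

Condition on samples with these properties. The distance between the two outputs is then a sum of independent variables in $[0,96\tau]$, with total mean at most $\gamma/2$. It exceeds $\gamma$ with probability at most $e^{-\gamma/(576\tau)}\le e^{-\ell}$.

**Step 3: accuracy.** Condition on samples satisfying (a)–(d). By (b), the hypothesis that witnesses adequacy satisfies the constraints defining each $h_j$. By (a), $\operatorname{err}(h_j)\le\operatorname{opt}+\alpha/2$.

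Let $f^0(x)=\mathbf 1\{U_x<\frac1J\sum_jh_j(x)\}$, and let $Y_x=D(x,1-f^0(x))$ be its loss at $x$. Then
$$\sum_x\mathbb EY_x=\frac1J\sum_j\operatorname{err}(h_j)\le\operatorname{opt}+\alpha/2 .$$
By (c), passing from $h_j$ to $f_j$ only moves labels to Bayes labels. So the loss of $\hat f$ at $x$ is at most $Y_x$. We distinguish three kinds of points.

- If $D(x)\ge24\tau$, then every $h_j(x)$ equals $g(x)$, and so $Y_x=\mathbb EY_x$.
- If $D(x)<24\tau$ and $x$ is evident, then $\hat f(x)$ is the Bayes label by (b)–(d). Its loss is at most $\mathbb EY_x$.
- The remaining points satisfy $\sum_x\Delta(x)^2\le100\ell/m$.

The $Y_x$ are independent, and $Y_x$ has a range of length $|\Delta(x)|$. By Hoeffding's inequality, their sum over the remaining points exceeds its mean by $\alpha/2$ with probability at most $e^{-\alpha^2m/(200\ell)}\le e^{-\ell}$.

By (1), the total failure probability in each part is at most $e^{-\ell/2}$. ∎

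## Appendix B. Proofs of the lower bounds

In this appendix, $n$ is the sample size of an arbitrary $(\rho,\gamma)$-approximately replicable $(\alpha,\beta)$-learner. We use two elementary facts.

First, fix the seed and $D$, and let $a$ be the probability that the learner labels $x$ with $1$. Two runs disagree at $x$ with probability $2a(1-a)$. Therefore
$$D(x)>\gamma\quad\Longrightarrow\quad\min\{a,1-a\}\le\Pr\{\operatorname{dist}>\gamma\mid\xi\}.\tag{4}$$
Second, a Lipschitz function $u$ on an interval $I$ satisfies
$$\max_Iu\le\frac1{|I|}\int_Iu+\int_I|u'|.\tag{5}$$

### B.1 Proof of Proposition 9

Take the uniform marginal on $j\le d$ shattered points $x_1,\dots,x_j$. Let $\Pr\{y=1\mid x_i\}=\frac12+32\alpha\theta_i$, where $\theta$ is uniform on $[-1,1]^j$. Let $a_i$ be the probability that $x_i$ is labeled $1$, given $\xi$ and $\theta$. By Pinsker's inequality, $a_i$ is $\Lambda$-Lipschitz in $\theta$, with $\Lambda=C\alpha\sqrt{n/j}$.

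A non-Bayes label at $x_i$ costs $64\alpha|\theta_i|/j$. For a uniformly random $i$, accuracy therefore gives
$$\mathbb E\big[|\theta_i|\cdot|a_i-\mathbf 1\{\theta_i>0\}|\big]\le\tfrac1{64}+\beta\le\tfrac1{32}.$$
Call $(\xi,i,\theta_{-i})$ *crossing* if, as $\theta_i$ varies, $a_i$ takes a value below $1/4$ and a value above $3/4$. For a noncrossing triple, the conditional expectation of the displayed quantity is at least $1/16$. So a random triple is crossing with probability at least $1/2$.

Take $j=d$. For a crossing triple, $a_i\in[1/4,3/4]$ on an interval of length at least $1/(2\Lambda)$. The expected distance between two runs is at most $\rho+\gamma$, so
$$\rho+\gamma\ge\mathbb E[2a_i(1-a_i)]\ge\frac12\cdot\frac1{4\Lambda}\cdot\frac38 .$$
This is the first bound.

Now take $j=k$, so that every point has mass greater than $\gamma$. Let $q=\max_i\min\{a_i,1-a_i\}$ and $u=q^2$. By (4), $\mathbb Eq\le\rho$. Also $\|\nabla u\|\le2\Lambda q$ almost everywhere. For a crossing triple, $u$ reaches $1/4$. By (5) and the Cauchy–Schwarz inequality,
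$$\tfrac18\le\mathbb Eu+2\,\mathbb E|\partial_iu|\le\rho+4\Lambda\rho/\sqrt k .$$
This is the second bound. ∎

### B.2 Proof of Theorem 10

Given positive integers $t_1<\dots<t_{3L}$ and $0\le j\le L$, let $Q_j$ be the uniform distribution on the $2L$ labeled points
$$(t_{j+1},0),\dots,(t_{j+L},0),\ (t_{j+L+1},1),\dots,(t_{j+2L},1).$$
We first need a lemma, which is proved in Appendix C.

**Lemma 12.** For every integer $R\ge1$, every $\varepsilon>0$ and all sufficiently large $L$, there is a finitely supported distribution $\pi$ on such sequences with the following property. For every $f:(\mathbb N\times\{0,1\})^R\to[-1,1]$, the quantities $F_j=\mathbb E_{z\sim Q_j^R}f(z)$ satisfy
$$\mathbb E_{t\sim\pi}\Big[|F_L-F_0|+\frac1{L+1}\sum_{j=0}^L|F_j-F_0|\Big]\le\varepsilon .$$

Set
$$N=\lfloor1/(2\gamma k)\rfloor\ge1,\qquad\delta=10^{-4},\qquad\kappa=1/200,\qquad s_0=\kappa\delta^2/100 .$$
Then $2\gamma\le1/(kN)\le4\gamma$. We take $\pi$ from Lemma 12, with $L$ a multiple of $300N$. The values of $R$ and $\varepsilon$ are specified in Step 4, and depend only on $N$.

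**Step 1: the hard distributions.** Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Define a path $v(\omega)$ of nonnegative unit vectors as follows, with each move made at constant speed along a quarter circle.

- On $[0,\delta]$, it moves from $e_1$ to $e_2$.
- On $[\delta,2\delta]$, it moves from $e_2$ to $e_3$.
- On $[2\delta,1-\delta]$, it stays at $e_3$.
- On $[1-\delta,1]$, it returns to $e_1$.

Each block $b\in[k]$ has $N$ *slots*. A slot in state $(x,y,\omega)$ emits the examples
$$((1,0),0),\qquad((b,x),1-y),\qquad((b,x),y)$$
with probabilities $v_1(\omega)^2$, $v_2(\omega)^2$ and $v_3(\omega)^2$. Let $D$ be the uniform mixture of the $kN$ slots. At $\omega\in\{0,1\}$, the emission does not depend on $(x,y)$. At $\omega_*=3\delta/2$, it does not depend on $y$.

Independently for each block, draw a sequence $t\sim\pi$. Then fill the slots of that block independently, with $(x,y)\sim Q_0$ and $\omega$ uniform on $[0,1]$. Given the seed and all the states, let $a_{b,i}$ be the probability that the learner gives label $1$ to the point of slot $(b,i)$.

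The hypothesis that cuts each block at its $t_L$ errs only on slots with $\omega<2\delta$. Hence $\mathbb E\operatorname{opt}\le2\delta$. On a slot with $\omega\in[2\delta,1-\delta]$, the learner errs with probability $|a_{b,i}-y_{b,i}|$. For a uniformly random slot, it follows that
$$\mathbb E|a_{b,i}-y_{b,i}|\le3\delta+(2\delta+\alpha+\beta)\le7\cdot10^{-4}.\tag{6}$$

**Step 2: replicability bounds a gradient.** Let $\chi(\omega)=(1-2v_1(\omega)^2)_+$. This function equals $1$ on $[\delta,1-\delta]$ and vanishes at $0$ and $1$. If $\chi(\omega)>0$, the point of the slot has mass greater than $\gamma$. Define
$$q=\max_{b,i}\ \chi(\omega_{b,i})\min\{a_{b,i},1-a_{b,i}\},\qquad u=q^2 .$$
By (4), $\mathbb Eq\le\rho$.

Squared Hellinger distance is jointly convex, and it is subadditive over products. Changing the vector of parameters from $\omega$ to $\omega'$ therefore changes $D^n$ by at most $C\sqrt{n\gamma}\,\|\omega-\omega'\|$ in total variation. So $q$ is $\Lambda$-Lipschitz in $\omega$, with $\Lambda=C(1+\sqrt{n\gamma})$, and $\|\nabla u\|\le2\Lambda q$ almost everywhere.

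Let $\nabla_b$ be the gradient in the parameters of block $b$. For a uniformly random $b$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[u+\|\nabla_bu\|\big]\le\rho+2\Lambda\rho/\sqrt k .\tag{7}$$
We will show that the left side is at least $s_0/4$.

Condition on the *environment*, which consists of $b$, the seed, and the states of all other blocks. The sequence $t$ of block $b$ still has law $\pi$. Write $\mathbf c=(x_i,y_i,\omega_i)_{i\le N}$ for the states in block $b$. Let $a(\mathbf c,x)$ be the probability of label $1$ at $(b,x)$, and let $s(\mathbf c)=u+\|\nabla_bu\|$. Both are symmetric in the slots.

Given the environment and $t$, define
$$\mathsf S=\mathbb E\,s(\mathbf c),\qquad\mathsf E=\mathbb E\,|a(\mathbf c,x_1)-y_1| .$$
Call $t$ *good* if $\mathsf S\le s_0$ and $\mathsf E\le1/200$.

Finally, let $p_j(x)$ be the mean of $a(\mathbf c,x)$ when slot $1$ has point $x$ and parameter $\omega_*$, and the other slots are drawn independently from $Q_j\times\mathrm{Unif}[0,1]$. This does not depend on the label of slot $1$.

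**Step 3: a good sequence has few undecided points.** We claim that if $t$ is good, then
$$\mathbb E_{Q_0}|p_0(x)-y|\le\frac1{100}\qquad\text{and}\qquad Q_0\Big\{\frac14\le p_0(x)\le\frac34\Big\}<\frac\kappa N .\tag{8}$$
Both parts rest on one observation. Along a continuous path on which $u<\delta^2$ and $\omega_1\in[\delta,1-\delta]$, the value $a(\mathbf c,x_1)$ avoids $[\delta,1-\delta]$. It therefore stays on one side of that interval.

For the first part, let $\omega_1$ sweep $[0,1]$ with everything else fixed. By (5) and Markov's inequality, $u$ reaches $\delta^2$ on this sweep with probability at most $\mathsf S/\delta^2$. If it does not, and if $\omega_1\in[\delta,1-\delta]$, then moving $\omega_1$ to $\omega_*$ changes $a(\mathbf c,x_1)$ by at most $\delta$. Hence
$$\mathbb E_{Q_0}|p_0(x)-y|\le\mathsf E+3\delta+\mathsf S/\delta^2\le1/100 .$$

For the second part, suppose that it fails. Choose a set $A$ of points with $p_0(x)\in[1/4,3/4]$ and $Q_0(A)=\kappa/N$. This is possible because $L$ is a multiple of $100N$.

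Let $\mu$ be the law of $\mathbf c$ conditioned on $x_1\in A$ and $x_2,\dots,x_N\notin A$. Without conditioning, exactly one slot lies in $A$ with probability $\kappa(1-\kappa/N)^{N-1}\ge\kappa/2$. By the symmetry of $s$,
$$\mathbb E_\mu s\le2\mathsf S/\kappa .\tag{9}$$

Start from $\mathbf c\sim\mu$ and keep slot $1$ fixed. For $i\ge2$, draw independent velocities $V_i$, uniform on $[-2,-1]\cup[1,2]$. At time $r\in[0,1]$, give slot $i$ the parameter $\omega_i+rV_i\bmod1$. When this parameter first hits $0$, replace $(x_i,y_i)$ by a fresh draw from $Q_0$ conditioned to lie outside $A$. This path has three properties.

- Both $u$ and $a(\cdot,x_1)$ are continuous along it, because a replacement at $\omega_i=0$ changes neither $D$ nor $q$.
- At each fixed time, the configuration has law $\mu$ and is independent of $(V_i)$.
- Slots $2,\dots,N$ at time $1$ are independent of the whole configuration at time $0$. Indeed, every point has been replaced, and $V_i\bmod1$ is uniform.

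The $V_i$ are independent, centered and bounded by $2$. By the second property,
$$\mathbb E\Big|\frac{du}{dr}\Big|=\mathbb E\Big|\sum_{i\ge2}V_i\,\partial_iu\Big|\le2\,\mathbb E_\mu\|\nabla_bu\| .$$
Here the chain rule applies almost surely at almost every time, since $u$ is Lipschitz and the parameters are uniform. So the maximum of $u$ along the path has mean at most $2\,\mathbb E_\mu s$.

At each end of the path, also sweep $\omega_1$ over $[0,1]$. By (5), the maximum of $u$ on each sweep has mean at most $\mathbb E_\mu s$. By (9), we have $\omega_1\in[\delta,1-\delta]$ and $u<\delta^2$ on all three paths, except with probability at most
$$2\delta+\frac{8\mathsf S}{\kappa\delta^2}\le2\delta+0.08 .$$

Let $a_0,a_1$ be the values of $a(\cdot,x_1)$ at times $0$ and $1$, after $\omega_1$ is reset to $\omega_*$. On the event just described, both are below $\delta$ or both are above $1-\delta$. Therefore
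$$\mathbb E\big[a_0(1-a_1)+a_1(1-a_0)\big]\le4\delta+0.08 .$$

On the other hand, $a_0$ and $a_1$ are i.i.d. given $x_1$. Their conditional mean is within $\kappa$ of $p_0(x_1)$, since keeping the other slots outside $A$ excludes an event of probability at most $\kappa$. That mean lies in $[0.245,0.755]$, so the last expectation exceeds $1/3$. This contradiction proves (8).

**Step 4: at most half of the sequences are good.** By the Weierstrass theorem, there is a polynomial $\psi:[0,1]\to[0,2]$ with $\psi\ge1$ on $[1/3,2/3]$ and $\psi\le\kappa/N$ outside $[1/4,3/4]$. Define
$$F_j=\mathbb E_{Q_j}|p_j(x)-y|,\qquad F'_j=\mathbb E_{Q_j}\psi(p_j(x)).$$
For $y\in\{0,1\}$, the quantity $|p-y|$ is affine in $p$. A power of $p_j(x)$ is the mean of a product over independent copies of the other slots. Thus $F_j$ and $F'_j$ both have the form $\mathbb E_{Q_j^R}f$, with kernels $f$ that depend on the environment but not on $t$ or $j$. The order $R$ and a bound on $|f|$ depend only on $N$.

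We can therefore choose $\varepsilon$ in Lemma 12, depending only on $N$, so that the following holds. In every environment, with probability at least $1/2$ over $t$,
$$|F_L-F_0|\le\frac1{100}\qquad\text{and}\qquad\frac1{L+1}\sum_{j=0}^L|F'_j-F'_0|\le\frac1{100N}.\tag{10}$$

Suppose that $t$ is good and satisfies (10). By (8), $F_0\le1/100$ and $F'_0\le3\kappa/N$. Hence
$$F_0,F_L\le\frac1{50}\qquad\text{and}\qquad\frac1{L+1}\sum_{j=0}^LF'_j\le\frac1{40N}.\tag{11}$$

The points $t_{L+1},\dots,t_{2L}$ lie in the support of every $Q_j$. They have label $1$ under $Q_0$ and label $0$ under $Q_L$. By (11) and Markov's inequality, at least $L/2$ of them satisfy $p_0(x)\ge2/3$ and $p_L(x)\le1/3$.

Since $\mathrm{TV}(Q_j,Q_{j+1})\le1/L$, we have $|p_{j+1}(x)-p_j(x)|\le N/L$. Each of these points therefore has $p_j(x)\in[1/3,2/3]$ for at least $L/(3N)$ indices $j$. It follows that
$$\frac1{L+1}\sum_{j=0}^LF'_j\ge\frac1{L+1}\cdot\frac1{2L}\cdot\frac L2\cdot\frac L{3N}\ge\frac1{24N}.$$
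This contradicts (11). So $t$ is good with probability at most $1/2$.

**Step 5: conclusion.** Average over the environment. By (6), $\Pr\{\mathsf E>1/200\}\le0.14$. Step 4 then gives $\Pr\{\mathsf S>s_0\}\ge1/4$. By (7),
$$\frac{s_0}4\le\rho+\frac{C(1+\sqrt{n\gamma})\,\rho}{\sqrt k}.$$
For $c_0$ small enough, this implies $n\ge ck/(\gamma\rho^2)$.

For the last statement of the theorem, run the argument with one block. Since $\pi$ is finitely supported and does not depend on the learner, only thresholds on a fixed finite set are used. The class enters only through the bound $\mathbb E\operatorname{opt}\le2\delta$. A class of infinite Littlestone dimension contains thresholds on arbitrarily large finite sets, by a theorem of Shelah (see Alon et al., 2019). The argument therefore applies to every such class. ∎

## Appendix C. Proofs of technical lemmas

### C.1 Proof of Lemma 11

There are at most $1/(2a)$ points of mass at least $2a$. Each appears fewer than $am$ times with probability at most $e^{-am/4}$.

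The points of mass less than $a/2$ can be split into at most $4/a+1$ groups, each of mass at most $a/2$. To do so, keep the points of mass at least $a/4$ as singletons, and group the others greedily, closing a group when its mass reaches $a/4$. Each group receives at least $am$ samples with probability at most $e^{-am/6}$. A union bound completes the proof. ∎

### C.2 Proof of Lemma 12

Let $\mathcal K$ be the set of all functions $f$ in the statement. It is compact and metrizable in the product topology. For each sequence $t$, the bracketed expression in the lemma is a continuous function $\Psi_t$ on $\mathcal K$.

Suppose that no suitable $\pi$ exists. Then the convex hull of the $\Psi_t$ is disjoint from the open convex set of continuous functions that are everywhere less than $\varepsilon$. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $\mathcal K$ with
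$$\int\Psi_t\,d\nu\ge\varepsilon\qquad\text{for every }t.\tag{12}$$
We will construct a sequence that violates (12). We may assume that $\nu$ is supported on symmetric functions, since symmetrizing $f$ does not change any $F_j$.

For $y\in\{0,1\}^R$ and $T=\{x_1<\dots<x_R\}$, let $w^y_T$ be the function $f\mapsto f((x_1,y_1),\dots,(x_R,y_R))$. It lies in the unit ball of $L^2(\nu)$, which is weakly compact. Fix a nonprincipal ultrafilter on $\mathbb N$. For $|T|<R$, define $w^y_T$ recursively as the weak limit of $w^y_{T\cup\{x\}}$ as $x\to\infty$ along this ultrafilter. For nonempty $T$, put
$$\partial^y_T=w^y_T-w^y_{T\setminus\{\max T\}}.$$
Then $\partial^y_{T\cup\{x\}}$ tends weakly to $0$ along the ultrafilter.

Choose $t_1<t_2<\dots<t_{3L}$ in turn, so that
$$|\langle\partial^y_T,\partial^{y'}_{T'}\rangle|\le1/L$$
for all $y,y'$ and all nonempty sets $T,T'$ of at most $R$ chosen points with $\max T\ne\max T'$. Each new point must meet finitely many conditions, and each condition holds on a set in the ultrafilter. So the choice is possible.

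For $|T|=R$, the vector $w^y_T-w^y_\varnothing$ is the sum of $\partial^y$ over the $R$ nonempty initial segments of $T$. Disjoint sets $T,T'$ of $R$ chosen points therefore satisfy
$$|\langle w^y_T-w^y_\varnothing,\ w^{y'}_{T'}-w^{y'}_\varnothing\rangle|\le R^2/L .\tag{13}$$

Draw $z\sim Q_j^R$, and let $y(z)$ be its labels sorted in increasing order. The law of $y(z)$ does not depend on $j$, so neither does $\bar w=\mathbb E\,w^{y(z)}_\varnothing$. If the points of $z$ are distinct and form the set $T$, then $f(z)=w^{y(z)}_T(f)$, because the labels under $Q_j$ are nondecreasing in the point.

Now write $F_j-\bar w=\mathbb E_z[f(z)-w_\varnothing^{y(z)}]$, and expand its squared norm using two independent draws $z,z'$. Their $2R$ points are distinct except with probability at most $R^2/L$. When they are distinct, (13) applies. Otherwise the inner product is at most $4$. Hence
$$\|F_j-\bar w\|^2_{L^2(\nu)}\le5R^2/L\qquad\text{for every }j.$$
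It follows that $\int\Psi_t\,d\nu\le4R\sqrt{5/L}$. This contradicts (12) once $L>80R^2/\varepsilon^2$. ∎
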